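# The Cost of Exact Lifted Planning in Relational Factored Markov Decision Processes with Concurrent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted planning aims to solve a fixed relational Markov decision process in time polynomial in the number $n$ of objects. From the parfactor structure of such a process, we read off a function $\kappa(n)=n^\sigma\lceil\log n\rceil^\rho$ with $\rho\in\{0,1\}$, and we show how to plan exactly in time $2^{O(\kappa(n))}$. We prove a matching lower bound for every irreducible structure, which essentially means that state variables persist and can all influence each other. The lower bound needs no complexity assumption and holds for all but finitely many $n$.

For irreducible structures, we obtain a dichotomy. Planning is polynomial if any two atoms in a parfactor have equal or disjoint sets of logical variables, and otherwise requires time $2^{\Omega(n\log n)}$ in the worst case. Two logical variables can force time $2^{\Omega(n^2)}$, although static inference with two logical variables is polynomial. Unless $\mathrm P=\mathrm{PSPACE}$, the same boundary governs planning with constant additive error and polynomial horizon. Our results also show that the polynomial-time guarantee stated for the planner Foreplan cannot hold in full generality, for Foreplan or for any other exact planner.

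## 1 Introduction

A relational Markov decision process (MDP) describes many objects by a few templates. When an action can be applied to each object concurrently, there are exponentially many states and exponentially many actions. Lifting tries to avoid both by counting objects instead of naming them.

Consider a health authority during an epidemic. If each person interacts only with the overall situation, it suffices to know how many persons are sick. Now let the model include wards with beds, or a contact network that changes over time. The templates still treat all objects alike, but it is no longer clear what to count. A cleverer summary might exist, or an algorithm that needs no summary. Static inference gives reason for hope: with two logical variables (logvars), it sums over all $2^{n^2}$ networks in polynomial time [21].

Marwitz, Braun, Möller and Gehrke [15] introduce relational factored MDPs (rfMDPs) with concurrent actions. They extend counting to several logvars and state that their planner, Foreplan, solves every fixed rfMDP exactly in time polynomial in $n$. We ask for which structures such a guarantee is possible, and what planning costs on the others.

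**Contribution.** Our main result (Theorem 3.6) determines the worst-case cost of exact planning for every irreducible structure, up to a constant factor in the exponent. We divide the argument positions of a structure into *shared* and *private* ones. Counting over the private positions and grounding the shared ones is always correct, and no deterministic algorithm does essentially better.

We then extend the hardness to approximate planning (Theorem 6.1). Last, we turn to Foreplan. Its guarantee fails for one binary and two unary variables that interact only through the reward (Theorem 7.2). For unary models, where counting works, its exponent is optimal up to a constant factor (Theorem 7.3).

**Related Work.** Boutilier et al. [6] plan symbolically in first-order MDPs. Milch et al. [16] introduce counting formulas, Givan et al. [11] study quotients of MDPs, and Arabneydi and Aghdam [4] plan over histograms of exchangeable agents. Our upper bound combines counting with such quotients. Private positions resemble the single-occurrence variables of Mittal et al. [17].

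Jaeger [13] and Beame et al. [5] show that static inference is not liftable in general, under complexity assumptions. Gehrke [9] shows that a particular temporal inference algorithm grounds certain persistent binary relations, and points to counting over several logvars as a possible remedy. For planning, we rule out every remedy unconditionally.

Papadimitriou and Tsitsiklis [18] and Littman [14] encode alternation in MDPs, and we use this idea. In their results the model is part of the input. Erol et al. [8] show that classical planning with fixed operators can be PSPACE-complete, and Abiteboul et al. [1] relate alternating fixpoints over relations to exponential time. These works are free to design the structure, and they receive their data in the input. In our main theorem, the structure is prescribed, the model is fixed, all objects start out identical, and the only input is $n$. Thus the model must build its own memory from whatever links it has. Storing numbers as population counts is familiar from population protocols [3], and unconditional polynomial lower bounds for games go back to Adachi et al. [2].

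**Structure.** Section 2 collects the background, and Section 3 states the classification. Sections 4 and 5 prove its two directions. Section 6 treats approximation, and Section 7 draws the consequences for Foreplan.

## 2 Preliminaries

In this section, we recall MDPs and the four results from complexity theory that we use. We write $[n]=\{1,\dots,n\}$, assume $n\ge2$, and take logarithms to base 2.

### 2.1 Markov Decision Processes

A finite MDP has transition probabilities $P(s'\mid s,a)$, rewards $R(s,a)$ and a rational discount factor $\gamma\in(0,1)$. The optimal value $V^*(s)$ is the largest expected discounted reward over all history-dependent policies, and a deterministic stationary policy attains it. Moreover, $V^*$ is the pointwise least solution of

$$V(s)\ \ge\ R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\,V(s')\qquad\text{for all } s,a, \tag{1}$$

so it can be found by linear programming [19].

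### 2.2 Verifiers

A *verifier* is a Turing machine that always halts and has two kinds of branching states. In one kind, a prover chooses a bit. In the other, a fair coin is tossed in public. We write $\mathrm{acc}(x)$ for the largest probability with which a prover can make the verifier accept $x$. Integers are given in binary without the leading 1.

- **(F1)** A language decidable in constructible time $T\ge2^{|x|}$ has a verifier that uses $O(\log T)$ bits of tape and satisfies $\mathrm{acc}(x)=1$ exactly for its members. For long inputs, the implied constant is absolute. This is the simulation of time by alternating space [7], with universal branching read as a coin toss.
- **(F2)** For time-constructible $T(m)\ge2^m$, some language is decidable in time $O(T^3)$, but every deterministic machine deciding it takes more than $T(|x|)$ steps on all but finitely many inputs $x$ [10].
- **(F3)** Every language in PSPACE has a polynomial-time verifier with $\mathrm{acc}(x)=1$ for members and $\mathrm{acc}(x)\le1/2$ otherwise [20].
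- **(F4)** Every language in P has such a verifier that, in addition, uses logarithmic work space [12].

## 3 Schemas and Their Counting Cost

In this section, we separate the structure of an rfMDP from its parameters, define $\kappa$, and state the main theorem.

### 3.1 Schemas and Models

A parameterized random variable (PRV) $B$ has an arity $\mathrm{ar}(B)$. An *atom* is an expression $B(X_1,\dots,X_{\mathrm{ar}(B)})$ with distinct logvars, and a *body* is a finite list of atoms. All logvars range over $[n]$.

**Definition 3.1 (Schema).** A *schema* consists of finitely many state PRVs, action PRVs and *reward bodies*. Each state PRV has one of its atoms as its *head*, and finitely many *transition bodies*. It *reads* the atoms in these bodies. At least one PRV has positive arity.

A state assigns a value to each ground state atom. An action is any assignment to the ground action atoms, so actions are fully concurrent.

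Fix a state, an action and a ground state atom $B(u)$. Each transition body of $B$ then has a *histogram*: we set the head logvars to $u$ and count the groundings of the remaining logvars by the joint value of the body's atoms. If no logvars remain, the histogram just reports the values of these atoms.

**Definition 3.2 (Model).** A *model* over a schema specifies:

1. a finite range for each PRV;
2. for each state PRV, a rule that maps $n$ and the histograms of its bodies to a rational distribution on its range, in time polynomial in $n$;
3. for each reward body, a table of rational rewards.

The next values of the ground state atoms are drawn independently according to the rules. The reward is the sum of the tables over all groundings.

This makes precise the dependence on counts in the epidemic example of [15]. The model is always fixed and $n$ varies. A state is *uniform* if, for each PRV, all its ground atoms have the same value.

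### 3.2 Links and Shared Positions

A *factor* is a reward body, or a transition body together with its head.

**Definition 3.3 (Counting Cost).** Two atoms of a factor form a *link* if they have a common logvar. The link is *tight* if they have the same set of logvars, and *loose* otherwise. The *shared* argument positions of the PRVs form the smallest set such that

1. in a loose link, the positions holding a common logvar are shared, and
2. in a tight link, two positions holding the same logvar are both shared or both not shared.

All other positions are *private*. The *rank* of a PRV $B$ is $(\sigma_B,\rho_B)$, where $\sigma_B$ is its number of shared positions, and $\rho_B$ is 1 if it has a private position and 0 otherwise. If $(\sigma,\rho)$ is the lexicographically largest rank, the *counting cost* of the schema is

$$\kappa(n)=n^\sigma\lceil\log n\rceil^\rho .$$

A schema without loose links is *flat*.

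**Example 3.4.** In the following schemas, every state PRV also reads its own head and has a reward body of its own.

1. The epidemic schema of [15] has only unary and parameterless PRVs. It is flat, so $\kappa(n)=\lceil\log n\rceil$.
2. Let $Friends(X,Y)$ read $Friends(Y,X)$ and an action $Invite(X,Y)$. This schema is flat as well.
3. Let a ward's $Alert(X)$ read $Occupied(X,Y)$, $Alert(Z)$ and an action $Close(X)$, and let $Occupied(X,Y)$ read $Alert(X)$. The ward position is shared and the bed position is private, so $\kappa(n)=n\lceil\log n\rceil$.
4. Let $Sick(X)$ read the body $(Friends(X,Y),Sick(Y))$ and an action $Restrict(X)$, and let $Friends(X,Y)$ read $Sick(X)$. Then $\kappa(n)=n^2$.

### 3.3 The Classification

A schema can be easy for reasons unrelated to counting, for example because it splits into independent parts or has no rewards. The next definition excludes such cases.

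**Definition 3.5 (Irreducible Schema).** A schema is *irreducible* if:

- **(I1)** Every state PRV reads its own head.
- **(I2)** For $n=2$, the ground dependency graph is strongly connected. This graph has an arc from each state atom of a grounded transition body to the corresponding ground head.
- **(I3)** There is an action PRV, and every action PRV has an atom that is read by a state PRV whose head contains all logvars of that atom.
- **(I4)** Some reward body contains a state atom.

Schemas 3 and 4 of Example 3.4 are irreducible. Moreover, every schema extends to an irreducible one with the same $\kappa$. Add a parameterless action. For each action PRV, add a state PRV with the same logvars that reads it. Add a rewarded parameterless state PRV that reads, and is read by, all state PRVs, and let every state PRV read its own head. If all new bodies consist of a single atom, no loose link arises. Hence our lower bound applies to any runtime guarantee that is insensitive to these additions.

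**Theorem 3.6 (Classification).** *Fix a schema with counting cost $\kappa$ and a discount factor $\gamma$.*

*(a) For every model over the schema, the optimal value function and an optimal policy can be computed in time $2^{O(\kappa(n))}$.*

*If the schema is irreducible, then also:*

*(b) For every set $L$ of integers decidable in time $2^{O(\kappa(n))}$, there are a model and a uniform state $s_0$ such that $V^*(s_0)=0$ if and only if $n\in L$.*

*(c) For every constant $C$, there is a model for which every deterministic algorithm computing $V^*(s_0)$ takes more than $2^{C\kappa(n)}$ steps for all but finitely many $n$. There is also such a model for computing an optimal action in $s_0$.*

By (a) and (b), planning over an irreducible schema captures deterministic time $2^{O(\kappa)}$ exactly.

**Corollary 3.7 (Dichotomy).** *All models over a flat schema can be solved in time polynomial in $n$. Every irreducible schema that is not flat has a model requiring time $2^{\Omega(n\log n)}$.*

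*Proof.* A flat schema has no shared positions, so $\kappa(n)=\lceil\log n\rceil$. In a loose link, one atom has both a common logvar and a further one. Its PRV has rank at least $(1,1)$. ∎

## 4 Upper Bound: Counting Private Positions

In this section, we prove Theorem 3.6(a). We first find symmetries of the ground MDP and then solve its quotient.

Define a labelled graph $\Lambda$ whose vertices are the ground state and action atoms. Each vertex is labelled with its PRV and with its entries at the shared positions. For each tight link $\ell=(\alpha,\alpha')$ and each grounding $\theta$, there is an arc labelled $\ell$ from $\alpha\theta$ to $\alpha'\theta$.

**Lemma 4.1.** *Every label-preserving automorphism $\pi$ of $\Lambda$ satisfies $R(\pi s,\pi a)=R(s,a)$ and $P(\pi s'\mid\pi s,\pi a)=P(s'\mid s,a)$.*

*Proof.* Let $\theta$ be a grounding of a factor. For each logvar $X$, choose an atom $\alpha$ of the factor that contains $X$. Let $\theta^\pi(X)$ be the entry of $\pi(\alpha\theta)$ at the position of $X$.

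The choice of $\alpha$ does not matter, because any two candidates form a link. If the link is loose, both positions are shared and both entries equal $\theta(X)$. If it is tight, the entries agree because $\pi$ preserves arcs.

Thus $\alpha\theta^\pi=\pi(\alpha\theta)$ for every atom $\alpha$ of the factor. The map $\theta\mapsto\theta^\pi$ is a bijection, whose inverse comes from $\pi^{-1}$. Therefore reward sums are preserved. Likewise, the histograms of $B(u)$ under $(s,a)$ equal those of $\pi(B(u))$ under $(\pi s,\pi a)$, which gives the second identity. ∎

*Proof of Theorem 3.6(a).* Call the connected components of $\Lambda$ *units*. Arcs only permute the entries of a tuple, so units have bounded size. Group the units into isomorphism classes.

Tight links match shared positions with shared positions. Hence the class of the unit containing $B(u)$ is determined by $B$, the shared entries of $u$, and the pattern of equalities among the entries of $u$. So $O(n^{\sigma_B})$ classes involve $B$. Each of them has at most $n^{\mathrm{ar}(B)-\sigma_B}$ units, since its units contain distinct atoms of $B$ with the same shared entries.

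Identify the units of each class through fixed isomorphisms. A state then gives each unit one of boundedly many joint values. The *summary* of a state records, for each class, how many units have each value. The classes involving $B$ need $O(n^{\sigma_B}\lceil\log n\rceil^{\rho_B})$ bits, so a summary has $O(\kappa(n))$ bits. The same holds for the *joint summary* of a state and an action.

Every permutation of the units within their classes is an automorphism of $\Lambda$. By Lemma 4.1, $V^*$ depends only on the summary. We may therefore restrict (1) to functions of the summary. The constraint for $(s,a)$ then depends only on the joint summary, which leaves $2^{O(\kappa(n))}$ variables and constraints.

To write down a constraint, build a ground representative $(s,a)$ and evaluate its reward and all transition rules. This takes polynomial time, and $n^{O(1)}\le2^{O(\kappa(n))}$. Given $(s,a)$, the units move independently. We obtain the distribution of the next summary by adding one unit at a time, keeping a distribution over $2^{O(\kappa(n))}$ partial summaries. All numbers have polynomially many bits.

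Solving the linear program gives $V^*$. A tight constraint for each summary gives an optimal joint summary. In a ground state, we realise it by handing out action values to the units in the prescribed amounts. ∎

If $\gamma$ is part of the input, the runtime gains a factor polynomial in its bit length.

## 5 Lower Bound: Turning Links into Memory

In this section, the schema is irreducible. We first show that its models can run simple programs on sets of tuples. We then write a program that builds a tape of $\Theta(\kappa(n))$ bits and runs a verifier, with the planner as prover.

All rewards will be nonpositive integers. A negative reward is a *penalty*.

### 5.1 Running Programs

A *register* of type $B$, for a state PRV $B$, is a subset of $[n]^{\mathrm{ar}(B)}$. It is stored as one bit in the value of each ground atom of $B$.

Two tuples are *partners* under a link if some grounding assigns them to the two atoms of the link. A *chain* is a sequence of links $\ell_1,\dots,\ell_m$ in which $\ell_j$ leads from an atom of a PRV $B_{j-1}$ to an atom of a PRV $B_j$. Links may be traversed in either direction.

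A *program* has a finite control, finitely many registers, and the following instructions.

1. Set a register to a Boolean combination of registers of its type, or to the empty or full set.
2. Set a register to a uniformly random subset.
3. Branch on $\min(2,|P|)$ for a register $P$.
4. Branch on a bit chosen by the planner.
5. *Test* a chain. The program names a register $D_j$ whenever $B_j$ is a state PRV, and the planner names a set $D_j$ whenever $B_j$ is an action PRV. The test *fails* if some $D_j$ misses an $\ell_j$-partner of a tuple in $D_{j-1}$.
6. Accept, or reject.

**Lemma 5.1.** *Every program is executed by some model, with a bounded number of steps per instruction. Rejecting and failing a test each cause a penalty within a bounded number of steps. The planner can avoid all other penalties.*

*Proof.* Every ground state atom holds its own copy of the control state, and all copies advance in lockstep. By (I1), each atom knows its current value. This gives instructions 1 and 2, and lets all other registers stay unchanged.

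*Instruction 3.* Let $P$ have type $B$, and let $B'$ be any state PRV. We show how all atoms of $B'$ learn $\min(2,|P|)$.

By (I2), there is a path from $B(1,\dots,1)$ to $B'(2,\dots,2)$ in the ground dependency graph. It yields PRVs $B=E_0,E_1,\dots,E_k=B'$, where $E_{j+1}$ reads an atom $\alpha_j$ of $E_j$ in a body $\beta_j$. Call all positions of $E_0$ *inherited*. Call a position of $E_{j+1}$ inherited if its head logvar occupies an inherited position of $\alpha_j$. Each inherited position thus stems from a position of $B$. Along the ground path, all inherited positions hold the entry 1. Hence $E_k$ has no inherited position.

Now let $n$ be arbitrary. For a tuple $v$ of $E_j$, let $c_j(v)$ be the number of tuples in $P$ that agree with $v$ at the inherited positions. Then $c_0$ is the indicator of $P$, and $c_k$ equals $|P|$ everywhere. Moreover,

$$c_{j+1}(v)=n^{-d_j}\sum_\theta c_j(\alpha_j\theta). \tag{2}$$

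Here $\theta$ sets the head to $v$ and ranges over the remaining logvars of $\beta_j$. The exponent $d_j$ is the number of these remaining logvars that do not occupy an inherited position of $\alpha_j$. Indeed, each such logvar repeats every term $n$ times, while summing over the other remaining logvars removes their agreement conditions.

Replacing $c_j$ by $\min(2,c_j)$ in (2) does not change the minimum of the result and 2. So if the atoms of $E_j$ hold $\min(2,c_j)$ in a message field, the atoms of $E_{j+1}$ can compute $\min(2,c_{j+1})$ from their histograms. We run this for all $B'$ in parallel, with separate fields, and wait for the longest path. All copies of the control then take the same branch.

*Instruction 4.* By (I3), some state PRV reads an action PRV. Give the latter a vote bit. Each reading atom records whether it sees a vote 1, and instruction 3 checks whether any did.

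*Instruction 6.* The control stays in an accepting or a rejecting state forever. By (I4), a reward table can assign $-1$ to the rejecting state.

*Instruction 5.* For each index $j$ of the chain, give $B_j$ a dedicated display bit. For a state PRV, this bit shows $D_j$ during a single step and is 0 at all other times. For an action PRV, the bits played in that step define $D_j$. The test fails exactly if some grounding of some $\ell_j$ has display bit 1 at its first atom and display bit 0 at its second.

If $\ell_j$ lies in a reward body, the table assigns $-1$ to this pattern. Otherwise $\ell_j$ lies in a transition factor, and each ground head can recognise the pattern from its own value and its histogram. It records the result in an alarm register, and the program rejects if that register is nonempty.

All remaining table entries are 0. A planner who plays display bits 0 outside tests therefore incurs no other penalty. ∎

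We use four subroutines.

**Pick.** Given a nonempty register $P$, set $Q:=P$. While $|Q|\ge2$, draw a random set $F$ and replace $Q$ by $Q\cap F$ unless this is empty. Each round shrinks $Q$ with probability at least $1/2$. So we obtain a singleton after at most $2|P|$ rounds in expectation, whatever the planner does. By picking and removing tuples, a program can loop over a register.

**Choose.** Loop over all tuples of a type and ask the planner for one bit each. The planner sees the current tuple, so it can fill a register with any set it likes.

**Toss.** Pick a tuple, then draw a random set and check whether it contains the tuple. This is a fresh fair coin.

**Count.** Let $r\geq 1$ be the largest arity of a state PRV. The cardinality of a register of that type is a counter with values up to $n^r$, which Pick can increment and decrement. Using loops, a program can measure registers, compare and multiply numbers, and read or change a bit of a number. Each of these takes polynomially many counter operations. The program finds $n$ as the number whose $r$-th power is the size of the full register.

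### 5.2 Building a Tape

The largest rank is attained by a state PRV. Indeed, by (I3), an action PRV of positive arity is linked to a head that contains all its logvars. If this link is tight, the two ranks are equal. If it is loose, the rank of the head is larger.

Fix a state PRV $B$ of largest rank $(\sigma,\rho)$. For a tuple $u$ of $B$ and a set $I$ of positions, write $[u]_I$ for the set of tuples that agree with $u$ on $I$.

**Lemma 5.2.** *For each shared position $i$ of $B$, there is a set $I_i$ of shared positions with $i\in I_i$ and $|I_i|<\mathrm{ar}(B)$, and a subroutine with the following properties. Given $\{u\}$, it either returns $[u]_{I_i}$ or causes a penalty. The planner can always avoid the penalty.*

*Proof.* Since $i$ is shared, a possibly empty sequence of tight links carries it to a common logvar of a loose link $\ell$. Form a chain that follows these tight links, crosses $\ell$, crosses $\ell$ back, and retraces the tight links. It starts and ends at $B$.

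Under a tight link, each tuple has one partner, which is a permutation of it. Under $\ell$, two tuples have a common partner exactly if they agree on the common logvars. So the tuples reachable from $u$ along the chain form a set $[u]_{I_i}$, where $I_i$ consists of the positions carried to the common logvars of $\ell$. These positions are shared and include $i$.

Suppose that $I_i$ contained all positions of $B$. Then $B$ would have rank $(\mathrm{ar}(B),0)$. Since $\ell$ is loose, its far atom would have at least $\mathrm{ar}(B)$ shared positions and arity larger than $\mathrm{ar}(B)$. Its rank would be larger than that of $B$, a contradiction.

The subroutine sets $D_0=\{u\}$ and lets the planner Choose all other registers $D_j$ of the chain. It rejects unless $|D_m|=n^{\mathrm{ar}(B)-|I_i|}$, and then tests the chain. If the test does not fail, induction along the chain gives $D_m\supseteq[u]_{I_i}$. The two sets have the same size, so they are equal. The planner passes by letting each $D_j$ be the set of partners of $D_{j-1}$. ∎

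A *cell* is a class of tuples of $B$ that agree on all shared positions. There are $n^\sigma$ cells. A program obtains the cell of $u$ as $\bigcap_i[u]_{I_i}$, or as the full set if $\sigma=0$.

Cells have no names, so they do not yet form a tape. We let the planner supply the names, written as counts.

**Lemma 5.3 (Simulation).** *For every verifier and every constant $C$, there are a model, a polynomial $p$, and states $s(n,x)$ computable in polynomial time, with the following properties. Suppose that the verifier uses at most $C\kappa(n)$ bits of tape, including its input $x$, and at most $T\geq1$ steps. Then, starting from $s(n,x)$:*

1. *Under every policy, the expected time until acceptance or the first penalty is at most $p(n)T$.*
2. *Under every policy, the probability of accepting before the first penalty is at most $\mathrm{acc}(x)$.*
3. *If $\mathrm{acc}(x)=1$, some policy never incurs a penalty.*

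*For the input $x=n$, the same holds from a uniform state $s_0$ whose values do not depend on $n$.*

*Proof.* We describe a program and apply Lemma 5.1.

*Addresses.* For each shared position $i$, the planner Chooses a register $K_i$ of type $B$. Define

$$\mathrm{key}_i(u)=\bigl|K_i\cap[u]_{I_i}\bigr| .$$

This number depends only on the cell of $u$. By looping over tuples and pairs of tuples, the program checks that all keys lie in $[n]$ and that different cells have different key vectors. It rejects otherwise. As there are $n^\sigma$ cells, a successful check makes the key vector a bijection from the cells to $[n]^\sigma$.

The planner can pass this check. For fixed $i$, the classes $[u]_{I_i}$ are disjoint, each has at least $n$ tuples, and each determines $u_i$. So the planner can put exactly $u_i$ tuples of the class $[u]_{I_i}$ into $K_i$.

*Contents.* A data register $W$ of type $B$ stores, in each cell, the number of tuples of $W$ in that cell. If $\rho=0$, a cell is one tuple and holds one bit. If $\rho=1$, it has at least $n$ tuples and holds $\lfloor\log n\rfloor$ bits. So $\lceil2C\rceil$ data registers hold at least $C\kappa(n)$ bits.

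The position of the tape head consists of a register index, kept in the control, and of an address in $[n]^\sigma$ and a bit index, kept in counters. To access the tape, the program loops over the tuples until it finds one with the right keys. It computes the cell of this tuple and measures or changes $W$ there.

*Execution.* The program simulates the verifier step by step, using instruction 4 for the prover's bits and Toss for the coins. In the state $s(n,x)$, the addresses are set up as above, $x$ is on the tape, and the simulation is about to begin. In the uniform state $s_0$, all registers are empty. From there, the program first computes $n$, sets up the addresses, and writes $n$ on the tape.

Until the first penalty, all subroutines return correct results. The set-up and each simulated step then use polynomially many calls of Pick and polynomially many other instructions. Each call of Pick takes polynomial expected time, conditional on the past. This proves 1.

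A policy yields a prover who simulates the MDP, uses the verifier's coins for the outcomes of Toss, and generates all other randomness privately. Whenever the program accepts before a penalty, the verifier accepts. This proves 2.

For 3, the planner supplies correct sets and follows an optimal prover. ∎

### 5.3 Completing the Classification

*Proof of Theorem 3.6(b).* By (F1), $L$ has a verifier with $O(\kappa(n))$ bits of tape. Apply Lemma 5.3. If $n\in L$, property 3 gives $V^*(s_0)=0$. Otherwise $\mathrm{acc}(n)<1$. By properties 1 and 2, every policy, including an optimal one, then incurs a penalty with positive probability. Hence $V^*(s_0)<0$. ∎

*Proof of Theorem 3.6(c).* We may take $C$ to be a positive integer. Apply (F2) with $T(m)=2^{C\kappa(2^{m+1})}$. For $m=\lfloor\log n\rfloor$, we have $\kappa(n)\le\kappa(2^{m+1})=O(\kappa(n))$. So (b) applies to the resulting set $L$, which proves the claim for values.

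For actions, begin the program with instruction 4. Depending on the planner's bit, continue with the verifier for $L$ or with a verifier for its complement. The true claim has value 0 and the false one has negative value. So the vote bits of any optimal first action decide $L$. Increasing $C$ absorbs the time needed to read them. ∎

## 6 Hardness of Approximation

The negative values in Theorem 3.6(b) can be extremely close to zero. In this section, we show that the boundary does not depend on such tiny differences. We write $\gamma=1-1/H$ and make the effective horizon $H$ part of the input. Flat schemas remain polynomial by Section 4.

**Theorem 6.1.** *Fix an irreducible schema that is not flat.*

*(a) For some model, it is PSPACE-hard to approximate $V^*(s)$ within additive error $1/20$, given a ground state $s$ and $H$ in unary.*

*(b) For every $C$, there are a model and horizons $H(n)=2^{O(\kappa(n))}$ such that every deterministic algorithm approximating $V^*(s_0)$ within additive error $1/20$ takes more than $2^{C\kappa(n)}$ steps for all but finitely many $n$.*

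*Proof.* Apply Lemma 5.3 to a verifier for which $\mathrm{acc}(x)$ is either 1 or at most $1/2$. Take an even $H\ge8p(n)T$. If $\mathrm{acc}(x)=1$, the value is 0.

Otherwise, fix a policy. By Markov's inequality, acceptance or a penalty occurs by time $H/2$ with probability at least $3/4$. So a penalty occurs by then with probability at least $1/4$. Since $\gamma^{H/2}\ge1/2$, the value is at most $-1/8$. An approximation within $1/20$ separates the two cases.

For (a), use (F3) for a PSPACE-complete language. Since $\kappa(n)\ge n$, the tape fits for some $n$ polynomial in $|x|$. Then $H$ is polynomial as well.

For (b), take $L$ from the proof of Theorem 3.6(c) and pad each input $n$ with $2^{\kappa(n)}$ blanks. The padded language is in P, so (F4) gives a verifier with $O(\kappa(n))$ work space and time $T=2^{O(\kappa(n))}$. The padding need not be stored, since a counter can track the input head. Hence Lemma 5.3 applies from $s_0$, with $H(n)=2^{C'\kappa(n)}$ for a large enough integer $C'$. ∎

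The error here refers to the total reward. We make no claim about errors proportional to the number of ground rewards at a fixed discount factor.

## 7 Consequences for Foreplan

Foreplan keeps one histogram for each maximal clique of its *relational cost graph*. This graph joins state PRVs that share a logvar and occur together as inputs of a parfactor or in a reward. Let $c$ be the number of maximal cliques and $w$ their largest size.

Theorems 4.7 and 5.4 of [15] state that this representation is exact and gives a runtime polynomial in $n$ for fixed $c$ and $w$. They include histograms over several logvars. The following example shows that such histograms lose information.

**Example 7.1.** Let $n=2$. The relation $Friends$ never changes, and the action sets $Travel(x)$ for each $x$. A pair $(x,y)$ with $Travel(x)$ earns $1$ if $Friends(x,y)$ holds and $-1$ otherwise. Other pairs earn 0. Initially, nobody travels.

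The relations $\{(1,1),(1,2)\}$ and $\{(1,2),(2,1)\}$ give the same histogram $\#[Travel(X),Friends(X,Y)]$. Their optimal values are $2\gamma/(1-\gamma)$ and $0$.

No other representation can restore the guarantee. The next theorem shows this without any counting in the transition rules, so it does not depend on how we formalised such rules. Its reward body has the shape of Example 4.4 in [15].

**Theorem 7.2.** *Consider the schema with state PRVs $Travel(X)$, $Friends(X,Y)$ and $Sick(Y)$ and one reward body containing these three atoms. Each state PRV reads only its own head and an action atom of its own with the same logvars. For every $C$, there is a model, given by finite tables independent of $n$, for which deterministically computing $V^*$ at a given state takes more than $2^{Cn^2}$ steps in the worst case, for all but finitely many $n$.*

*Proof Sketch.* The relation $Friends$ holds an $n\times n$ tape, and the unary PRVs hold the coordinates of the head. The planner proposes each next configuration, and the reward penalises illegal proposals. Appendix A.1 gives the full proof. ∎

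For unary models, such as the epidemic example of [15], counting is correct. With $c$ cliques of $w$ Boolean PRVs, it produces $n^{O(c2^w)}$ histograms. This exponent cannot be improved by more than a constant factor.

**Theorem 7.3.** *There are constants $\delta>0$ and $w_0$ with the following property. For all $c\ge1$ and $w\ge w_0$, some flat model with $c$ cliques of $w$ unary Boolean state PRVs, one parameterless state PRV and one parameterless action PRV requires deterministic time more than $n^{\delta c2^w}$ for all but finitely many $n$.*

*Proof Sketch.* A constant fraction of the $c2^w$ buckets can each store $\Omega(\log n)$ bits of a verifier's tape. Appendix A.2 gives the full proof. ∎

## 8 Conclusion

For irreducible schemas, the worst-case cost of exact lifted planning is determined by which argument positions are shared. Counting the private positions is optimal up to a constant factor in the exponent. A single loose link raises the cost from polynomial to at least $2^{\Omega(n\log n)}$, and no complexity assumption is needed for this conclusion.

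Three questions remain. Reducible schemas can be easier than $\kappa$ suggests, though Theorem 7.2 shows that they need not be, and their full classification is open. Our lower bounds concern the hardest models over a schema, so useful restrictions on the parameters may still give tractable cases. Finally, our unconditional bounds apply to deterministic algorithms only.

## A Omitted Details

### A.1 Proof of Theorem 7.2

By (F2), take a set $L$ that is decidable in time $2^{O(n^2)}$ and requires more than $2^{(C+1)n^2}$ steps for all but finitely many $n$. By (F1) and tape compression, $L$ has a one-tape verifier that stays within $n^2$ cells. Give accepting configurations a move that changes nothing, and give rejecting ones no move. Then $n\in L$ exactly if the prover can keep moving forever, whatever the coins show.

Lay out the tape along a snake through the grid $[n]^2$. A *move* consists of a machine transition and a grid step $(\delta_1,\delta_2)\in\{-1,0,1\}^2$. Below, $[\varphi]$ denotes the truth value of $\varphi$. The *picture* of a configuration with head at $(i,j)$ has the following entries.

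- $Friends(x,y)$ holds a tape symbol and fixed labels. The labels give the directions of the tape neighbours of $(x,y)$, and the value of $y-x$ if it lies in $\{-1,0,1\}$.
- $Travel(x)$ holds the control state, the last move, a row bit $[x=i]$ and a column bit $[x=j]$.
- $Sick(y)$ holds the control state, the last move, a row bit $[y=i]$ and a column bit $[y=j]$.

Each state atom stores an *old* and a *new* entry. In a transition, its new entry becomes its old entry, and its action value becomes its new entry. Each $Travel(x)$ also stores an old and a new coin. These shift in the same way, except that the new coin is a fresh fair bit.

The reward of a pair $(x,y)$ is 0 if the three atoms hold well-formed entries that satisfy the following conditions. Otherwise it is $-1$.

1. $Travel(x)$ and $Sick(y)$ agree on the new control state and the new move. This move leads from the old control state to the new one. The labels of $Friends(x,y)$ are unchanged.
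2. Suppose that the old row bit of $Travel(x)$ and the old column bit of $Sick(y)$ are both set. Then the move is legal for the old symbol and the old coin of $Travel(x)$, its grid step matches the labels, and the new symbol is the one it writes. If the two bits are not both set, the symbol is unchanged.
3. If the old row bit of $Travel(x)$ is set, the new row bit of $Sick(y)$ is $[y-x=\delta_1]$. If the new row bit of $Sick(y)$ is set, the new row bit of $Travel(x)$ is $[x=y]$.
4. If the old column bit of $Sick(y)$ is set, the new column bit of $Travel(x)$ is $[x-y=\delta_2]$. If the new column bit of $Travel(x)$ is set, the new column bit of $Sick(y)$ is $[x=y]$.

Because of the labels, these conditions form a finite table independent of $n$.

Suppose that the old entries form a picture with head at $(i,j)$, and that all pairs have reward 0. Condition 1 forces a single move and a single new control state everywhere. Condition 2 makes this move legal for the old coin of $Travel(i)$ and updates the tape correctly.

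The first part of condition 3, at $x=i$, sets the new row bit of $Sick$ exactly at $i+\delta_1$. Its second part, at $y=i+\delta_1$, does the same for $Travel$. Condition 4 treats the column bits likewise. So the new entries form the picture of a legal successor. Conversely, every legal successor satisfies all four conditions.

Add a dummy configuration whose only move leads to the initial configuration on input $n$. Let $s_n$ have the pictures of these two configurations as its old and new entries. The planner sees each coin before proposing the move that is checked against it. Therefore $V^*(s_n)=0$ if and only if $n\in L$. Since $s_n$ is computable in polynomial time, the lower bound follows. ∎

Each PRV in this model can be split into a constant number of Boolean PRVs, each of which copies one bit or tosses a coin. The result is a Boolean rfMDP in the sense of Definition 3.1 of [15], with constant $c$ and $w$.

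### A.2 Proof of Theorem 7.3

By (F2) and (F1), there is an absolute constant $A$ with the following property. For every integer $k\ge1$, some set $L_k$ requires time more than $n^k$ for all but finitely many $n$, and has a verifier that uses at most $Ak\log n$ bits of tape for large $n$.

Let the parameterless state PRV $G$ hold the control state of a program. It reads itself, the planner's action bit, and the histogram of each clique in a separate body. Each unary PRV reads $G$ and the values of its clique at the same object. The reward is $-1$ when $G$ rejects and 0 otherwise. This schema is flat, and it directly provides instructions 1–4 and 6 of Section 5.1. The unary atoms need no copies of the control state and no message fields.

Reserve $w_1$ PRVs of each clique as registers for Pick, Toss and Count. An absolute constant $w_1$ suffices, because everything that depends on the verifier is kept in $G$.

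The other $w-w_1$ PRVs divide the objects into $2^{w-w_1}$ buckets. One bucket serves as a reservoir and initially contains all objects. The size of every other bucket encodes $\lfloor\frac12\log n\rfloor$ bits. For $n\ge4^w$, there are enough objects to fill all of them independently.

The program reads a bucket by measuring it. It writes to a bucket by moving picked objects to or from the reservoir. The tape position consists of a clique and a bucket, kept in $G$, and a bit index, kept in a counter. For $w>w_1$ and large $n$, this gives a tape of at least $c\,2^{w-w_1-3}\log n$ bits.

Let $k=\lfloor c\,2^{w-w_1-3}/A\rfloor$, and choose $w_0>w_1$ so that $k\ge1$ whenever $w\ge w_0$. The program writes $n$ on the tape and runs the verifier for $L_k$. As in Section 5.3, for all large $n$ we have $V^*(s_0)=0$ if and only if $n\in L_k$. The theorem follows with $\delta=2^{-w_1-4}/A$. ∎
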